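\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Alt}{\mathcal{G}_1(\xi)}
\newcommand{\Pow}{\mathit{Power}}
\newcommand{\deto}{\det\nolimits_0}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}

\title{The computational cost of geometric power in two-way contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric power of Klimova (2023) is the share of the surface area of a log-affine alternative that lies outside a chi-square tube around the null model. This paper asks how efficiently that share can be estimated. It is shown that, already for independence in an $r\times c$ table, it is NP-hard to distinguish geometric power $0$ from geometric power at least $1-2^{-r}$, whether area is measured in the Euclidean or in the Fisher metric. The hard tables have $O(r)$ columns and largest odds ratio $\theta=O(r^2)$. Under the randomized gap exponential time hypothesis, the worst-case cost of estimation is therefore at least exponential in $\sqrt\theta$. For the Fisher metric, this order is attained. Iterative scaling followed by a rejection step samples uniformly from the alternative with at most $\exp(\sqrt\theta-1)$ fits on average, whatever the size of the table. For that metric and under the same hypothesis, $\log^2(rc)$ is the largest order of odds ratios for which estimation in polynomial time can be guaranteed.
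\end{abstract}

\section{Introduction}

A power calculation for a log-linear model requires a description of the departure that the test should detect. \citet{Klimova} proposed to describe it by odds ratios alone and to leave the margins free. The alternative is then a surface in the probability simplex. Its geometric power is the fraction of the area of this surface on which the Pearson statistic reaches a given radius. The same paper gives a Monte-Carlo procedure: a table is drawn from a Dirichlet distribution, iterative scaling finds the point of the alternative with the same margins, and the rejections are counted.

This procedure is cheap, but its points need not be uniform with respect to area. A natural improvement would be a procedure of similar cost that is guaranteed to estimate the area ratio itself. The present paper shows how far such an improvement can go. The definition of geometric power does not name a metric, so two are treated. One is the Euclidean metric of the simplex. The other is the Fisher metric, which is the local form of the chi-square distance and whose normalized area is the prior of \citet{Jeffreys}.

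The main result is a lower bound for two-way independence, and hence for every class of models that contains it. For either metric, it is NP-hard to decide whether an alternative lies entirely inside the acceptance tube or has all but an exponentially small part of its area outside. Under the randomized gap exponential time hypothesis, the time required is exponential in the square root of the largest odds ratio. For the Fisher metric, a modification of Klimova's procedure attains this order.

Several neighbouring problems have been studied. \citet{Kovacevic} proved that maximizing dependence is NP-hard when the margins are fixed and the association is free. Here the roles are reversed, and the hardness concerns typical points as well as extreme ones. \citet{Alexandr} gave an algorithm for the largest divergence from a toric model over the whole simplex. \citet{Dowty} bounded the Fisher volumes of logistic regression models, and observed that a covariate in geometric progression gives a large volume. That observation underlies the columns used in Section~\ref{SecGraphs}. The replication of vertices used there comes from reductions for induced matchings \citep{Elbassioni,Chalermsook}. No earlier complexity bound for geometric power appears to have been published. The main new step is to prove that area concentrates on tables whose Pearson statistic reveals the size of a largest stable set in a graph.

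Section~\ref{SecNotation} fixes the notation and the complexity assumptions. The sampler is described in Section~\ref{SecSampler}, the hard alternatives in Section~\ref{SecGraphs}, and the lower bounds in Section~\ref{SecLimits}. Section~\ref{SecEnd} discusses their scope. Formal statements and proofs are collected in the Appendix.

\section{Background and notation}\label{SecNotation}

Consider an $r\times c$ table with $r,c\ge2$ and $I=rc$ cells, and let $\Delta_I$ be the open probability simplex. The null model is independence. A positive matrix $\xi$ determines the alternative and its largest odds ratio,
$$\Alt=\{\pi\in\Delta_I:\ \pi_{ij}=\xi_{ij}x_iy_j\text{ for some }x,y>0\},\qquad
\theta=\max_{i,j,k,l}\frac{\xi_{ij}\xi_{kl}}{\xi_{il}\xi_{kj}}.$$
Write $\mu_i$ for the row sums of $\pi$, $s_j$ for its column sums, and $p_{ij}=\pi_{ij}/s_j$. The vector $p_j=(p_{ij})_i$ is the profile of column $j$, and $\|\cdot\|$ is the Euclidean norm. Each pair of positive margins belongs to exactly one point of $\Alt$ \citep{Sinkhorn}. Finding that point by iterative proportional fitting (IPF) will be called a \emph{fit}. A second system of coordinates on $\Alt$ is $(s,u)$, where
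$$p_{ij}=\xi_{ij}e^{u_i}\Big/\sum_k\xi_{kj}e^{u_k}.$$
The vector $u$ is defined up to an additive constant. The measure $du$ is Lebesgue measure after one coordinate is set to zero, and it does not depend on which one is chosen.

The matrix $Q=(\pi_{ij}/\sqrt{\mu_is_j})$ has largest singular value $1$. The other eigenvalues of $QQ'$ are the squared canonical correlations $\rho_1^2,\dots,\rho_{r-1}^2<1$. Put $\Lambda=\prod_l(1-\rho_l^2)$. The Pearson statistic of $\pi$ is
\begin{equation}\label{pearson}
X^2=\sum_{i,j}\frac{\pi_{ij}^2}{\mu_is_j}-1=\sum_l\rho_l^2=\sum_i\beta_i-1,
\qquad \beta_i=\sum_j\frac{\pi_{ij}}{\mu_i}\,p_{ij}\in(0,1).
\end{equation}

Let $V_E$ and $V_F$ be the area measures induced on $\Alt$ by the Euclidean metric $\sum d\pi_{ij}^2$ and the Fisher metric $\sum d\pi_{ij}^2/\pi_{ij}$.

\begin{definition}
For $V=V_E$ or $V=V_F$, the geometric power at radius $\epsilon$ is
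$$\Pow(\epsilon)=V\{X^2\ge\epsilon\}\big/V(\Alt).$$
An \emph{estimate with tolerance} $\sigma$ is a random number that lies between $\Pow(\epsilon+\sigma)-\sigma$ and $\Pow(\epsilon-\sigma)+\sigma$ with probability at least $2/3$.
\end{definition}

The input of an algorithm consists of rational $\xi$ and $\epsilon$, with every cell listed. Lower bounds are obtained from Boolean formulas in 3-CNF, with $m$ denoting the number of clauses. A formula is \emph{$\gamma$-unsatisfiable} if every assignment violates at least $\gamma m$ clauses. For some $\gamma>0$, it is NP-hard to distinguish satisfiable from $\gamma$-unsatisfiable formulas \citep{Arora}.

Two standard unproved hypotheses give quantitative bounds. Both are taken in the form that allows randomized algorithms with error probability $1/3$. The exponential time hypothesis (ETH) says that, for some $\lambda>0$, satisfiability cannot be decided in time $O(2^{\lambda m})$ \citep{IPZ}. Its gap version (Gap-ETH) says the same of distinguishing satisfiable from $\gamma$-unsatisfiable formulas, for some $\gamma>0$ \citep{Dinur16,MR}.

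\section{Iterative scaling for sampling from the Fisher area}\label{SecSampler}

When the margins are used as coordinates, the Fisher area is a product of two Dirichlet measures multiplied by $\Lambda^{-1/2}$ (Lemma~\ref{LemArea}). Moreover, $\Lambda^{-1/2}\le\exp(\sqrt\theta-1)$ for tables of every size (Lemma~\ref{LemSpec}). These two facts lead to the following procedure.

\begin{center}\textbf{Uniform Sampling from $\Alt$ in the Fisher Metric:}\end{center}
\begin{itemize}
\item[]\textit{Input:} a positive $r\times c$ matrix $\xi$ with largest odds ratio $\theta$.
\item[]\textit{Step 1.} Draw $\mu\sim Dir_r(1/2)$ and $s\sim Dir_c(1/2)$ independently.
\item[]\textit{Step 2.} Fit $\xi$ to the margins $\mu,s$, obtaining $\pi$.
\item[]\textit{Step 3.} Return $\pi$ with probability $\Lambda(\pi)^{-1/2}\exp(1-\sqrt\theta)$. Otherwise, go back to Step 1.
\end{itemize}

Theorem~\ref{ThSampler} shows that, with exact fits, the output is uniform for $V_F$ and at most $\exp(\sqrt\theta-1)$ fits are needed on average. With finite precision, the procedure gives an estimate with tolerance $\sigma$ in time $e^{O(\sqrt\theta)}$ times a polynomial in $1/\sigma$ and the input length.

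\begin{example}
If no odds ratio exceeds $5$, fewer than $3.5$ fits per draw are needed on average, and if none exceeds $10$, fewer than $9$. Step 1 differs from drawing the whole table from $Dir_I(1/2)$. In a $2\times2$ table, the latter makes $\mu_1$ uniform on $(0,1)$. Under the Fisher area, the density of $\mu_1$ is at least a constant multiple of $\{\mu_1(1-\mu_1)\}^{-1/2}$. \qed
\end{example}

\section{Log-affine alternatives built from graphs}\label{SecGraphs}

Let $G$ be a graph with $n$ vertices and degrees at most $d$. A set of vertices is \emph{stable} if no two of them are adjacent, and $\alpha(G)$ is the largest size of such a set. Put
$$K=d+1,\qquad h=Kd+1,\qquad A=K\alpha(G),\qquad r=Kn+1.$$
Greedy selection gives $\alpha(G)\ge n/K$, so that
\begin{equation}\label{Abig}
A\ge n\ge r/(2K).
\end{equation}

\begin{center}\textbf{Construction of the Offset $\xi(G,D)$:}\end{center}
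\begin{itemize}
\item[]\textit{Input:} the graph $G$, the bound $d$, and a positive integer $D$.
\item[]\textit{Rows.} Take $K$ copies of every vertex and one further row, labelled $0$. For $i\ne0$, let $N_i$ consist of $i$ itself and all copies of the neighbours of its vertex.
\item[]\textit{Blocks.} For each row $i\neq0$, take a block of $2D$ columns $(i,t)$, $1\le t\le2D$, with
$$\xi_{k,(i,t)}=\begin{cases}1+r\,2^{\min(t,D)},&k\in N_i,\\ 1,&k\notin N_i.\end{cases}$$
\item[]\textit{Plain columns.} Add $rD$ columns whose entries all equal $1$.
\end{itemize}

Each $N_i$ has at most $h$ elements, and each row belongs to at most $h$ of these sets. The table satisfies $c\le3rD$ and $\sqrt\theta\le1+r2^D$.

Theorem~\ref{ThGraph} states that, when $n\ge10$ and $D$ is a sufficiently large constant depending only on $d$,
$$X^2<2A\ \text{ on all of }\Alt,\qquad \Pow(A/5)\ge1-2^{-r}\ \text{ in both metrics}.$$
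A typical point of the surface thus determines $\alpha(G)$ within a factor of $10$.

The idea is as follows. A row can contribute almost $1$ to $X^2$ by dominating the columns of its own block, but copies of adjacent vertices cannot both do so. A row that dominates its block can take about $D$ distinguishable positions, according to how many of the first $D$ columns it occupies. Each such row multiplies the area by a power of $D$, so area favours tables with many of them. The repeated and plain columns serve to control the contribution of the other rows.

\section{Limits of geometric power analysis}\label{SecLimits}

In graphs of bounded degree, $\alpha(G)$ is hard to approximate within any prescribed constant factor, provided that the degree bound is large enough. Corollary~\ref{CorHard} transfers this to the tables above. For every fixed $M\ge2$ and in either metric, it is NP-hard to distinguish
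\begin{equation}\label{gap}
\text{(a)}\ \ X^2<\epsilon\text{ on all of }\Alt,\qquad\text{from}\qquad
\text{(b)}\ \ \Pow(M\epsilon)\ge1-2^{-r}.
\end{equation}
Unless NP has randomized polynomial-time algorithms, no choice of random margins, importance weights or Markov chain gives a polynomial-time estimate of geometric power for all two-way tables.

Under Gap-ETH, the time needed is exponential in $\sqrt\theta+r+c$. For the Fisher metric, the exponent of the sampler in Section~\ref{SecSampler} can then be improved by at most a constant factor. Corollary~\ref{CorThreshold} expresses this as a threshold. Polynomial time suffices for $\theta=O(\log^2I)$ and, under Gap-ETH, for no bound of larger order.

The lower bound in terms of $r+c$ is also nearly matched for the Euclidean metric. By Lemma~\ref{LemArea}, rejection sampling from uniformly distributed margins needs $\exp\{O((r+c)\log I)\}$ fits on average.

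The Dirichlet rejection rate computed by \citet{Klimova} remains easy to estimate with a small additive error. It is zero in case (a). It is positive in case (b), because every open subset of $\Alt$ receives positive probability. Deciding whether that rate vanishes is therefore NP-hard as well.

\section{Conclusion}\label{SecEnd}

Specifying an alternative by odds ratios removes the need to choose margins, but averaging over the margins by area can be computationally hard. For two-way tables and the Fisher metric, the worst-case cost is exponential in $\sqrt\theta$ under Gap-ETH, up to polynomial factors. Moderate odds ratios can thus be handled in tables of any size.

The lower bounds are asymptotic, and their constants are large. They concern the area ratio and make no claim about the cumulative power of a multinomial sample. For the Euclidean metric, an upper bound that matches the lower bound in terms of $\theta$ is not proved here.

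\section*{Appendix: Proofs of the upper and lower bounds}

\subsection*{Area elements and the sampler}

For $a=1,2$, define the symmetric $r\times r$ matrix $H_a$ by
$$v'H_av=\sum_j\min_{t\in\mathbb R}\sum_i\pi_{ij}^a(v_i-t)^2.$$
It is the Laplacian of the complete graph on the rows, with edge weights
\begin{equation}\label{weights}
w^{(a)}_{ik}=\sum_j\frac{(s_jp_{ij}p_{kj})^a}{\sum_lp_{lj}^a}\ \ge\ \sum_j(s_jp_{ij}p_{kj})^a.
\end{equation}
By the matrix-tree theorem, its principal minors of order $r-1$ have a common value $\deto H_a$. This value is the sum, over spanning trees, of the products of their edge weights.

\begin{lemma}\label{LemArea}
Let $P=\prod_j\|p_j\|$. Then $\deto H_1=\Lambda\prod_i\mu_i$, and
\begin{align*}
dV_F&=\prod_js_j^{-1/2}\sqrt{\deto H_1}\;ds\,du=\Lambda^{-1/2}\prod_i\mu_i^{-1/2}\prod_js_j^{-1/2}\,ds\,d\mu,\\
dV_E&=\nu P\sqrt{\deto H_2}\;ds\,du,\qquad\text{where }1\le\nu\le\sqrt{rc}.
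\end{align*}
The density of $V_E$ with respect to $ds\,d\mu$ lies between $I^{-O(r+c)}$ and $I^{O(r+c)}$, uniformly in $\xi$.
\end{lemma}

\begin{proof}
For fixed $s$, the function $\sum_js_j\log\sum_i\xi_{ij}e^{u_i}$ has gradient $\mu$ and Hessian
\begin{equation}\label{hessian}
H_1=\diag(\mu)^{1/2}(\mathrm{Id}-QQ')\diag(\mu)^{1/2}.
\end{equation}
The middle factor has unit null vector $\sqrt\mu$, so its adjugate is $\Lambda\sqrt\mu\sqrt\mu\,'$. Hence $\deto H_1=\Lambda\prod_i\mu_i$. The Fisher metric equals $\sum_jds_j^2/s_j+du'H_1du$, and $d\mu=\deto H_1\,du$. Both forms of $dV_F$ follow.

For the Euclidean metric, first let $s$ range over all positive vectors, which gives the cone over $\Alt$. One has
$$d\pi_{ij}=p_{ij}\,ds_j+\pi_{ij}(du_i-p_j'du).$$
Split each column into components parallel and orthogonal to $p_j$. The metric becomes $\sum_j\|p_j\|^2(ds_j+\ell_j(du))^2+du'H_2du$, with linear forms $\ell_j$. The volume density of the cone is therefore $P\sqrt{\deto H_2}$.

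Restriction to the level set $\sum_js_j=1$ multiplies this density by the length $\nu$ of the gradient of $\sum_js_j$ along the cone. That gradient is the projection of the all-ones table on the tangent space. The tangent space contains $\pi$, so $1\le1/\|\pi\|\le\nu\le\sqrt{rc}$.

Finally, the density with respect to $ds\,d\mu$ is $\nu P\sqrt{\deto H_2}/\deto H_1$. Its bounds follow from $r^{-c/2}\le P\le1$, from $(w^{(1)}_{ik})^2/c\le w^{(2)}_{ik}\le r(w^{(1)}_{ik})^2$, and from the fact that there are $r^{r-2}$ spanning trees.
\end{proof}

\begin{lemma}\label{LemSpec}
Every $\pi\in\Alt$ satisfies $X^2\le\sqrt\theta-1$ and $\Lambda^{-1/2}\le\exp(\sqrt\theta-1)$.
\end{lemma}

\begin{proof}
Put $f_{ij}=\pi_{ij}/(\mu_is_j)$. Then
$$\sqrt{f_{ij}f_{kl}}\le\sqrt{\theta f_{il}f_{kj}}\le\sqrt\theta\,(f_{il}+f_{kj})/2.$$
Multiply by $\pi_{kl}$ and sum over $k,l$. Since $\sum_ls_lf_{il}=\sum_k\mu_kf_{kj}=1$, the result is $\sqrt{f_{ij}}\sum_{k,l}\pi_{kl}\sqrt{f_{kl}}\le\sqrt\theta$. Choosing the largest $f_{ij}$ gives $X^2+1=\sum_{k,l}\pi_{kl}f_{kl}\le\sqrt\theta$.

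By the theorem of \citet{Birkhoff}, a positive matrix with largest odds ratio $\theta$ has contraction coefficient $\tau=(\sqrt\theta-1)/(\sqrt\theta+1)$ in Hilbert's projective metric. Thus $\tau$ is submultiplicative, and the first bound reads $X^2\le2\tau/(1-\tau)$.

The alternating product $QQ'Q\cdots$ of $t$ factors has coefficient at most $\tau^t$. Because $Q\sqrt s=\sqrt\mu$ and $Q'\sqrt\mu=\sqrt s$, this product is the $Q$-matrix of a probability table whose nonzero canonical correlations are the nonzero $\rho_l^t$. Hence
$$\sum_l\rho_l^{2t}\le\frac{2\tau^t}{1-\tau^t}\le\frac{2\tau}{t(1-\tau)}=\frac{\sqrt\theta-1}{t}.$$
It follows that $-\log\Lambda=\sum_{t\ge1}t^{-1}\sum_l\rho_l^{2t}\le2(\sqrt\theta-1)$.
\end{proof}

\begin{theorem}\label{ThSampler}
With exact fits, the procedure of Section~\ref{SecSampler} samples from the normalized measure $V_F$, using at most $\exp(\sqrt\theta-1)$ fits on average. The Fisher geometric power can be estimated with tolerance $\sigma\in(0,1)$ in time $e^{O(\sqrt\theta)}$ times a polynomial in $1/\sigma$ and the input length.
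\end{theorem}

\begin{proof}
By Lemma~\ref{LemSpec}, the number in Step 3 lies in $[\exp(1-\sqrt\theta),1]$. By Lemma~\ref{LemArea}, it is proportional to the ratio of the target density to the proposal density. This proves the first statement. With probability at least $0.9$, a run of $O(e^{\sqrt\theta}\sigma^{-2})$ proposals then gives a rejection frequency among the returned tables that is within $\sigma$ of $\Pow(\epsilon)$.

It remains to account for precision. After one cycle of IPF, the scaling vector is within Hilbert distance $\log\theta$ of its limit, and each further cycle contracts distances by $\tau^2$ \citep{FL}. Since $1-\tau\ge\theta^{-1/2}$, relative accuracy $\eta$ in all cells takes $O(\sqrt\theta\log(2\theta/\eta))$ cycles. Relative errors made in the margins or within a cycle accumulate by a factor $O(\sqrt\theta)$.

Both $X^2+1$ and $\Lambda$ are ratios of polynomials in the cells, with nonnegative coefficients and degrees polynomial in $I$. Their relative errors are thus at most $\eta I^{O(1)}$. Take $\eta=e^{-O(\sqrt\theta)}(\sigma/I)^{O(1)}$ small enough. Then, with probability at least $0.9$, every decision in Step 3 agrees with the exact run and every value of $X^2$ is correct within $\sigma$.
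\end{proof}

\subsection*{Concentration of area for the graph alternatives}

From here on, $V_F$ and $V_E$ are divided by constants depending only on $c$, so that integration over $s$ becomes expectation under $Dir_c(1/2)$ and $Dir_c(1)$, respectively:
\begin{equation}\label{normalized}
V_F(\mathcal R)=\E\!\int_{\mathcal R}\!\sqrt{\deto H_1}\,du,\qquad
V_E(\mathcal R)=\E\!\int_{\mathcal R}\!\nu P\sqrt{\deto H_2}\,du.
\end{equation}
The digamma function satisfies $\log x-1/x\le\psi(x)\le\log x$. Under $Dir_c(b)$ with $b\ge1/2$, therefore,
\begin{equation}\label{digamma}
\E\log s_j=\psi(b)-\psi(cb)\ge-\log c-2.
\end{equation}

Except in Lemma~\ref{LemIntegral}, the offset is $\xi=\xi(G,D)$. Put $x_k=e^{u_k}/\sum_le^{u_l}$ and $x(N)=\sum_{k\in N}x_k$. In a plain column, $p_{kj}=x_k$. In column $j=(i,t)$,
\begin{equation}\label{profile}
p_{kj}=x_k\,\frac{1+\omega\,\mathbb I(k\in N_i)}{1+\omega\,x(N_i)},\qquad\omega=r2^{\min(t,D)}.
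\end{equation}
For $k\notin N_i$, this is at most $x_k$. For $k\in N_i$, it is nondecreasing in $t$ and at most $x_k/x(N_i)$.

\begin{lemma}\label{LemMax}
At every point of $\Alt$, $X^2<2A$.
\end{lemma}

\begin{proof}
By (\ref{pearson}), $\beta_k\le\max_jp_{kj}$. For $k\ne0$, let $R_k$ be the set of all copies of its vertex. Any $N_i$ with $i\ne k$ that contains $k$ contains $R_k$. Hence (\ref{profile}) gives
$$\beta_k\le x_k/x(N_k)+x_k/x(R_k).$$
The second terms sum to $n$.

The first terms are bounded by the random-order proof of the Caro--Wei inequality \citep[see][]{AS}. Give the rows independent exponential times with rates $x_k$. Row $k$ is the earliest in $N_k$ with probability $x_k/x(N_k)$. Copies of adjacent vertices cannot both have this property, so at most $A$ rows have it. The first terms thus sum to at most $A$. As $\beta_0<1$, one obtains $X^2<A+n\le2A$.
\end{proof}

Below, $C$ denotes constants that may change from line to line. They depend only on $d$ and on the parameter $\delta$ where it occurs, and never on $D$ or $n$. The requirement that $D$ be large also depends only on $d$ and $\delta$.

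\begin{lemma}\label{LemLower}
For large $D$,
$$V_F(\Alt)\ge C^{-r}r^{-r/2}D^{A/2},\qquad V_E(\Alt)\ge C^{-r}r^{-r}D^{3(A-r)/2}.$$
\end{lemma}

\begin{proof}
Take $a=1$ for $V_F$ and $a=2$ for $V_E$, and put $\eta=D^{1-a}$. Let $W$ consist of all copies of the vertices in a largest stable set. Then $|W|=A$, every $N_i$ meets $W$, and $N_i\cap W=\{i\}$ for $i\in W$. Set
$$u_0=0,\qquad z_k=re^{u_k}\ \ (k\ne0),\qquad Z_i=\max\{z_l:\ l\in N_i\cap W\}.$$

\emph{A region of large measure.} Let $\Omega$ be the set of $u$ such that
\begin{itemize}
\item $2^{-2D/3}\le z_k\le2^{-D/3}$ for $k\in W$;
\item $|\log(z_k/z_l)|\ge\log D$ for distinct $k,l\in W$ that lie in a common $N_i$;
\item $\eta/2\le z_k/\min\{Z_i:k\in N_i\}\le\eta$ for $k\notin W\cup\{0\}$.
\end{itemize}
Choose the coordinates in $W$ successively. Each ranges over a set of length at least $(D/3)\log2-2h^2\log D\ge D/5$. Each remaining coordinate then ranges over an interval of length $\log2$. So $\Omega$ has measure at least $C^{-r}D^A$.

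Fix $u\in\Omega$. All $z_k$ are at most $1/D$, and $z_k\le Z_i$ for $k\in N_i$. The profile of column $(i,t)$ is proportional to the following masses: $1$ for row $0$, and $z_k/r+2^{\min(t,D)}z_k\mathbb I(k\in N_i)$ for $k\ne0$. With $y=2^{\min(t,D)}Z_i$, their total is at most $2+hy$.

\emph{A spanning tree.} Join each $k\in W$ to row $0$. Since $Z_k=z_k$, some column $j$ in block $k$ has $1\le y<2$. In that column, $p_{kj},p_{0j}\ge1/(2h+2)$. By (\ref{weights}) and (\ref{digamma}),
$$\E\log w^{(a)}_{k0}\ge\log(c^{-a})-C.$$
For $k\notin W\cup\{0\}$, choose $i$ attaining $\min\{Z_i:k\in N_i\}$, and join $k$ to the row $l\in N_i\cap W$ with $z_l=Z_i$. The last $D$ columns of block $i$ have $y\ge2^{D/3}\ge D$. In each of them, $p_{lj}\ge1/(h+2)$ and $p_{kj}\ge\eta/(2h+4)$. Concavity of the logarithm gives
$$\E\log w^{(a)}_{kl}\ge\log(D\eta^ac^{-a})-C.$$
Keep only this tree in $\deto H_a$ and apply Jensen's inequality:
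\begin{equation}\label{tree}
\E\sqrt{\deto H_a}\ge C^{-r}c^{-a(r-1)/2}(D\eta^a)^{(r-1-A)/2}.
\end{equation}
Here $D\eta^a$ equals $D$ for $a=1$ and $1/D$ for $a=2$.

\emph{The factor $P$, for $a=2$.} Select a row in column $j$, and let $o_j$ be the total mass of the other rows divided by its mass. Then $\|p_j\|\ge1/(1+o_j)\ge e^{-o_j}$. In a plain column, row $0$ gives $o_j\le1/D$. In a column of block $i$ with $y\le1$, row $0$ gives $o_j\le1/D+hy$. If $y>1$, select the row attaining $Z_i$. All other rows of $N_i$ have $z_k\le Z_i/D$, so $o_j\le2/y+h/D$.

The value of $y$ doubles along the first $D$ columns of a block and is at least $D$ in the rest. The sum of the $o_j$ over a block is therefore at most $C$, and $P\ge C^{-r}$.

Integrating (\ref{tree}) over $\Omega$, and using $c\le3rD$ and $\nu\ge1$, proves both bounds.
\end{proof}

The next lemma limits the area on which $X^2$ is small. Its point is that the range of the offset enters with an exponent proportional to $X^2$, rather than to $r$.

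\begin{lemma}\label{LemIntegral}
Let $\xi$ be any offset whose entries are at least $1$ and whose column sums are at most $re^L$. For $0<\delta\le1/2$, $\kappa\ge0$ and every fixed $s\in\Delta_c$,
$$\int_{X^2\le\kappa}\prod_i(r\mu_i)^\delta\,du\le C^r(L+1)^{2\kappa},$$
where $C$ depends only on $\delta$.
\end{lemma}

\begin{proof}
Let $m=\min(r,\lfloor2\kappa\rfloor+1)$. If $X^2\le\kappa$, at least $r-m$ eigenvalues of $\mathrm{Id}-QQ'$ are at least $1/2$, and none is negative. Its principal minors of order $r-m$ thus sum to at least $2^{-r}$. By (\ref{hessian}), some set $J$ of $m$ rows satisfies
\begin{equation}\label{minor}
\det(H_1)_{J^c,J^c}\ge4^{-r}\prod_{i\notin J}\mu_i,
\end{equation}
where an empty determinant equals $1$. There are at most $2^r$ sets $J$. It suffices to fix one and integrate over the region where (\ref{minor}) holds.

Set one coordinate of $u_J$ to zero. Put $y_i=r\mu_i$ and $\bar\xi_i=\sum_js_j\xi_{ij}$. For $i\in J$, put $z_i=re^{u_i}/\sum_{l\in J}e^{u_l}$. Since all entries of $\xi$ are at least $1$, one has $y_i\le\bar\xi_iz_i$ for $i\in J$. Since $\sum_iy_i=r$,
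$$\prod_iy_i^\delta=e^r\prod_iy_i^\delta e^{-y_i}\le e^r\prod_{i\notin J}y_i^\delta e^{-y_i}\prod_{i\in J}\min(1,\bar\xi_iz_i)^\delta.$$
For fixed $u_J$, the map $u_{J^c}\mapsto y_{J^c}$ is the gradient of a strictly convex function, so it is injective. By (\ref{minor}), its Jacobian is at least $4^{-r}\prod_{i\notin J}y_i$. Integration over $u_{J^c}$, with $\int_0^\infty y^{\delta-1}e^{-y}dy\le2/\delta$, leaves at most
$$C^r\int\prod_{i\in J}\min(1,\bar\xi_iz_i)^\delta\,du_J.$$

Split this integral according to the index $l$ of the largest $z_i$. On each of the $m$ parts,
$$du_J=\frac r{z_l}\prod_{i\in J\setminus\{l\}}\frac{dz_i}{z_i}\le me^r\prod_{i\in J\setminus\{l\}}e^{-z_i}\frac{dz_i}{z_i}.$$
Moreover, $\log\bar\xi_i\le L+\bar\xi_ie^{-L}$, so
$$\int_0^\infty\min(1,\bar\xi_iz)^\delta e^{-z}\frac{dz}z\le\frac1\delta+\log\bar\xi_i+1\le\frac2\delta(L+1)\exp(\bar\xi_ie^{-L}).$$
The claim follows from $\sum_i\bar\xi_i\le re^L$ and $m-1\le2\kappa$.
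\end{proof}

\begin{lemma}\label{LemUpper}
Let $0<\delta\le1/2$. For large $D$ and all $\kappa\ge0$,
$$V_F\{X^2\le\kappa\}\le C^rr^{-r/2}D^{2\kappa},\qquad
V_E\{X^2\le\kappa\}\le C^rr^{-r}D^{-3r/2+4\kappa+3+3\delta r}.$$
\end{lemma}

\begin{proof}
Lemma~\ref{LemIntegral} applies with $L=\log(1+h2^D)\le D-1$. Since $\deto H_1\le\prod_i\mu_i$, its case with exponent $1/2$ gives the Fisher bound.

For the Euclidean bound, put $q_i=\max_j\pi_{ij}/\mu_i\le1$ and $Y=\prod_i(r\mu_i)\le1$. Then $(H_2)_{ii}\le\sum_j\pi_{ij}^2\le\mu_i^2q_i$. Delete the row with the largest margin, for which $\mu_i^2q_i\ge1/(r^2c)$, and apply Hadamard's inequality. The integrand in (\ref{normalized}) is at most
\begin{equation}\label{integrand}
r^{3/2}c\,P\prod_i\mu_i\sqrt{q_i}\ \le\ C^rr^{-r}D\,\Bigl[(PY)^{1-\delta}\prod_i\sqrt{q_i}\Bigr]\,Y^\delta.
\end{equation}
The bracket never exceeds $1$. It will be shown to be much smaller for most $s$.

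\emph{Typical column margins.} Write $s_j=g_j/\sum_lg_l$ with independent standard exponential $g_j$, and put $T=D^\delta$. Call a block \emph{regular} if all its $g_j$ are at most $T$ and the last $D$ of them sum to at least $D/2$. Consider the conditions
\begin{itemize}
\item[(i)] $\sum_j(g_j-T)^+\le rT$;
\item[(ii)] the $g_j$ of the plain columns sum to at least $rD/2$;
\item[(iii)] at most $\delta r/h$ blocks are irregular.
\end{itemize}
One has $\E\exp\{(g_j-T)^+/2\}=1+e^{-T}$. A sum of $m$ standard exponentials is below $m/2$ with probability at most $e^{-m/6}$. The three conditions therefore fail with probabilities at most
$$\exp(3rDe^{-T}-rT/2),\qquad e^{-rD/6},\qquad 2^r(2De^{-T}+e^{-D/6})^{\delta r/h}.$$
For large $D$, each is at most $D^{-2r}$. By (\ref{integrand}) and Lemma~\ref{LemIntegral}, failures contribute at most $C^rr^{-r}D^{1+2\kappa-2r}$, which is within the claimed bound. Assume now that (i)--(iii) hold and that $X^2\le\kappa$.

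\emph{The factors $q_k$.} At most $\delta r$ rows belong to a set $N_i$ whose block is irregular. Let $k$ be any other row. Suppose first that $j$ lies in a block $i$ with $k\in N_i$. By (\ref{profile}), $p_{kj}$ is at most its common value in the last $D$ columns of that block, so $\pi_{kj}/\mu_k\le2T/D$. For all other $j$, $p_{kj}$ is at most its value in the plain columns. Since $g_j\le2rT$ by (i), condition (ii) gives $\pi_{kj}/\mu_k\le4T/D$. Consequently,
\begin{equation}\label{qbound}
\prod_k\sqrt{q_k}\le(4T/D)^{(1-\delta)r/2}\le2^rD^{-r/2+\delta r}.
\end{equation}

\emph{The factor $PY$.} Put $b_j=1-\|p_j\|^2$ and $B=\sum_jb_j$, so that $P\le e^{-B/2}$. By (i) and (ii),
$$\sum_i\mu_i(1-\beta_i)=\sum_js_jb_j\le\frac{2T}D\Bigl(1+\frac Br\Bigr).$$
By (\ref{pearson}), at most $2\kappa+2$ rows have $\beta_i>1/2$. Let $\tilde\mu_i=\mu_i/D$ for these rows and $\tilde\mu_i=\mu_i$ for the others. Then
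$$\sum_i\tilde\mu_i\le\frac1D+\frac{4T}D\Bigl(1+\frac Br\Bigr)\le\frac{10T}De^{B/(2r)}.$$
The inequality of arithmetic and geometric means gives $Y\le D^{2\kappa+2}(\sum_i\tilde\mu_i)^r$. Thus $PY\le D^{2\kappa+2}(10T/D)^r$, and
\begin{equation}\label{PYbound}
(PY)^{1-\delta}\le10^rD^{2\kappa+2-r+2\delta r}.
\end{equation}
Insert (\ref{qbound}) and (\ref{PYbound}) into (\ref{integrand}), and integrate $Y^\delta$ by Lemma~\ref{LemIntegral}.
\end{proof}

\begin{theorem}\label{ThGraph}
For every $d$, there is a $D_0$ with the following property. If $D\ge D_0$ and $G$ has $n\ge10$ vertices and degrees at most $d$, then the alternative with offset $\xi(G,D)$ satisfies $X^2<2A$ everywhere, and $\Pow(A/5)\ge1-2^{-r}$ in both metrics.
\end{theorem}

\begin{proof}
The first statement is Lemma~\ref{LemMax}. For the second, take $\kappa=A/5$ and $\delta=1/(20K)$. By Lemmas~\ref{LemLower} and~\ref{LemUpper}, the fraction of area with $X^2\le\kappa$ is at most $C^rD^{-A/10}$ for $V_F$, and at most $C^rD^{-7A/10+3+3\delta r}$ for $V_E$. By (\ref{Abig}), each of $3$ and $3\delta r$ is at most $3A/10$. Both fractions are thus at most
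$$C^rD^{-A/10}\le\bigl(CD^{-1/(20K)}\bigr)^r,$$
which is at most $2^{-r}$ for large $D$.
\end{proof}

\subsection*{Consequences for computation}

The following known reduction is used. \emph{For all fixed $\gamma>0$ and $M'>1$, there are a degree bound $d$ and a polynomial-time map that takes a 3-CNF formula with $m$ clauses to a rational number $\alpha_0\ge1$ and a graph $G$ with degrees at most $d$ and $10\le n=O(m)$ vertices. If the formula is satisfiable, then $\alpha(G)\ge M'\alpha_0$. If it is $\gamma$-unsatisfiable, then $\alpha(G)\le\alpha_0$.}

The reductions of \citet{PY} give this for some ratio greater than $1$. The graph product of \citet{AFWZ} raises the ratio to $M'$. Its vertices are walks of fixed length in an expander of fixed degree, so the size stays linear and the degrees stay bounded. Taking a fixed number of disjoint copies ensures $n\ge10$ and $\alpha_0\ge1$.

\begin{corollary}\label{CorHard}
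Fix $M\ge2$ and either metric. It is NP-hard to distinguish the two cases in (\ref{gap}), even for integer offsets with $c=O(r)$ and $\theta=O(r^2)$. The following bounds hold for this problem and for estimation with tolerance $1/3$, even if a factor polynomial in the input length is allowed.
\begin{itemize}
\item[(i)] Under Gap-ETH, there is a $\lambda'>0$ such that time $\exp\{\lambda'(\sqrt\theta+r+c)\}$ does not suffice.
\item[(ii)] Under ETH, time $\exp(\theta^{1/2-\eta})$ does not suffice for any $\eta>0$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply the reduction with $M'=10M$, fix $D\ge D_0$, and set $\xi=\xi(G,D)$ and $\epsilon=2K\alpha_0$. For a $\gamma$-unsatisfiable formula, $2A\le\epsilon$. For a satisfiable one, $A/5\ge M\epsilon$. Theorem~\ref{ThGraph} gives cases (a) and (b), respectively.

Since $\epsilon\ge2$, an estimate with tolerance $1/3$ at radius $3\epsilon/2$ distinguishes the cases. With probability at least $2/3$, it is at most $1/3$ in case (a) and at least $2/3-2^{-r}$ in case (b).

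Statement (i) follows from $\sqrt\theta+r+c=O(m)$. For (ii), first apply the theorem of \citet{Dinur07}, which reduces satisfiability with $m$ clauses to the gap problem with $m(\log m)^{O(1)}$ clauses and a fixed $\gamma>0$.
\end{proof}

\begin{corollary}\label{CorThreshold}
The Fisher geometric power can be estimated with any fixed tolerance in polynomial time on tables with $\theta=O(\log^2I)$. Under Gap-ETH, if $f(I)/\log^2I\to\infty$, it cannot be estimated with tolerance $1/3$ in polynomial time on all tables with $\theta\le f(I)$.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{ThSampler}. For the second, repeat every column of $\xi(G,D)$ exactly $t$ times. This does not change $\theta$. The quantities $\mu$, $H_1$ and $X^2$ depend on the column margins only through their sums over the repetitions, and these sums have distribution $Dir_c(t/2)$. The Fisher parts of Lemmas~\ref{LemLower} and~\ref{LemUpper} use no property of this distribution except (\ref{digamma}). Theorem~\ref{ThGraph} therefore holds for the enlarged table in the Fisher metric.

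Suppose that an algorithm runs in time bounded by a polynomial of degree $b$. Take $t=\lceil2^{\lambda m/(2b)}\rceil$, with $\lambda$ from Gap-ETH. Then $\theta=O(m^2)=O(\log^2I)$, so $\theta\le f(I)$ for large $m$. The algorithm solves the gap problem in time $2^{\lambda m/2}m^{O(1)}$, a contradiction.
\end{proof}

\end{document}
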